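# On Smoothing and Central Paths of Convex Quadratic Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic spline $F(x)=\frac12x^TQx+q^Tx+\frac12\|(Ax+b)_+\|^2$ can be convex although $Q$ is indefinite and the LCP expressing $\nabla F=0$ is not monotone. Interior point and smoothing methods replace each plus function in $\nabla F$ by an approximation, and this can destroy convexity. We determine when it does not, for approximations that depend only on the corresponding row $a$ of $A$ and are asymptotic to the plus function. Such a rule keeps all convex splines of the above form convex if and only if it replaces $s_+$ by $\mathbb E(s+a^TY)_+$ for a single centered random vector $Y$. Consequently, positive weights $w(a)$ give a unique central path for all strongly convex splines of this form if and only if $w$ is a positive semidefinite quadratic form. The customary equal weights can fail. Finally, given a bound on the norm of a minimizer, we minimize any convex spline of this form on $\mathbb R^n$ in $n^{3/4}$ Newton steps of order $n(n+3)/2$, up to logarithmic factors in the dimension and relative accuracy.

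**Keywords.** Quadratic Spline, Convexity, Smoothing, LCP, Central Path.

## 1 Introduction

A quadratic spline is a continuously differentiable function made of finitely many quadratic pieces. We consider splines on $\mathbb R^n$ given in the form

$$F(x)=\frac12x^TQx+q^Tx+\frac12\sum_{i=1}^m(a_i^Tx+b_i)_+^2, \tag{1}$$

where $Q$ is symmetric and the rows $a_i^T$ of $A$ are nonzero. Rows may be repeated or parallel.

Li and Swetits [13] treated the case $Q\succeq0$. Chen, Madsen and Zhang [5] pointed out that $F$ can be convex without this assumption, as it is for Huber's M-estimator. They wrote $\nabla F(x)=0$ as the linear complementarity problem (LCP)

$$Qx+q+A^Tz=0,\qquad z-t=Ax+b,\qquad z,t\ge0,\quad z^Tt=0,$$

and showed that convexity of $F$ and monotonicity of this LCP are independent conditions.

We use Lemma 3 of [5]: a quadratic spline is convex exactly when its Hessian is positive semidefinite on each region. We do not use the assertion in [5] that every quadratic spline has the form (1), which does not hold in full generality. Indeed, if (1) is positively homogeneous of degree two, then $F(x)+F(-x)$ is quadratic, and this fails for the squared distance to an acute planar wedge.

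Interior point methods choose weights $w_i>0$, usually all equal, and follow the solutions of the *central equations*

$$Qx+q+A^Tz=0,\qquad z-t=Ax+b,\qquad z,t>0,\quad z_it_i=\mu w_i \tag{2}$$

as $\mu\downarrow0$. Eliminating $z$ and $t$ from the linearized equations shows that the Jacobian of (2) is nonsingular exactly when

$$J=Q+\sum_i\frac{z_i}{z_i+t_i}\,a_ia_i^T \tag{3}$$

is nonsingular. The standard theory [12] rests on the $P_0$ property, which means nonsingularity for all $z,t>0$. It does not cover a strongly convex $F$ with $Q\not\succeq0$. In that case $Q+A^TA\succ0$, so $Q+sA^TA$ is singular for some $s\in(0,1)$.

Does such a spline have a central path nevertheless? Solving (2) for $z$ gives $z_i=\phi_{\mu w_i}(a_i^Tx+b_i)$, where

$$\phi_w(s)=\tfrac12\left(s+\sqrt{s^2+4w}\right)$$

is the Chen–Harker–Kanzow–Smale approximation of $s_+$ [4, 11]. We are thus led to a wider question. *Which ways of smoothing the terms of (1) one at a time preserve the convexity of their sum?* When $Q\succeq0$, any nondecreasing approximation works. Otherwise convexity comes from cancellation among the terms, and the question appears not to have been studied.

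Chen and Mangasarian [6] generated approximations of $s_+$ from univariate probability densities, and it is classical that convolution with a probability measure preserves convexity. Our main result is a converse: to preserve convexity, the univariate distributions must be projections of one distribution on $\mathbb R^n$.

Section 2 proves this characterization. Section 3 finds the weights that always give a unique central path, and identifies the property of the LCP that corresponds to convexity. Section 4 gives a path-following method with a polynomial iteration bound, and Section 5 concludes.

## 2 Characterization of Convexity Preserving Smoothing

Fix a set $\mathcal A\subseteq\mathbb R^n\setminus\{0\}$ that spans $\mathbb R^n$ and is closed under multiplication by nonzero scalars. It may contain all directions or only finitely many.

**Definition 1** *A smoothing rule on $\mathcal A$ is a family of continuous functions $p_a:\mathbb R\to\mathbb R$, $a\in\mathcal A$, such that $p_a(s)-s_+\to0$ as $|s|\to\infty$. For a spline (1) with rows in $\mathcal A$, define $F_p$ by $F_p(0)=F(0)$ and*

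$$\nabla F_p(x)=Qx+q+\sum_ip_{a_i}(a_i^Tx+b_i)\,a_i .$$

*The rule preserves convexity if $F_p$ is convex for every convex $F$ of this kind.*

We first test the rule on splines of one variable.

**Lemma 1** *Suppose the rule preserves convexity. For each $a\in\mathcal A$ there is an integrable random variable $\xi_a$ of mean zero such that*

$$p_{ca}(s)=\mathbb E(s+c\,\xi_a)_+\qquad\text{for all } s\in\mathbb R,\ c\ne0 .$$

**Proof:** Write $s=a^Tx$. For $c>0$ and positive integers $j,k$, the spline

$$\tfrac12\left[k(cs)_+^2+j(-s)_+^2-\min(kc^2,j)\,s^2\right]$$

is convex. It has $k$ rows $ca$ and $j$ rows $-a$. Hence
$$kc\,p_{ca}(cs)-jp_{-a}(-s)-\min(kc^2,j)s$$
is nondecreasing in $s$. Divide by $j$ and let $kc^2/j\to1$. The limit is nondecreasing and tends to zero at both ends of the line. Therefore

$$c^{-1}p_{ca}(cs)-p_{-a}(-s)-s=0. \tag{4}$$

For $\gamma>0$, the Huber-type spline $\frac12[(s+\gamma)_+^2+(-s)_+^2-s^2]$ is convex. By (4) with $c=1$, its smoothed derivative is $p_a(s+\gamma)-p_a(s)$. This is nondecreasing for every $\gamma$, so the continuous function $p_a$ is convex.

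The right derivative of $p_a$ thus increases from 0 to 1, and is the distribution function of a random variable $-\xi_a$. Integrating from $-\infty$ and from $+\infty$ gives

$$p_a(s)=\mathbb E(s+\xi_a)_+,\qquad p_a(s)-s=\mathbb E(-s-\xi_a)_+ .$$

Taking $s=0$ shows that $\xi_a$ is integrable with mean zero. The formula for all $c\ne0$ now follows from (4). □

The next lemma relates different directions.

**Lemma 2** *Suppose the rule preserves convexity. Let $a_1,\dots,a_k\in\mathcal A$, and let $g_1,\dots,g_k$ be bounded continuous functions with $\sum_ig_i(a_i^Tx)\ge0$ for all $x$. Then $\sum_i\mathbb E g_i(\xi_{a_i})\ge0$.*

**Proof:** Fix $\epsilon>0$. Choose step functions $\hat g_i\ge g_i$ with finitely many jumps, none at an atom of $\xi_{a_i}$, such that $\mathbb E\hat g_i(\xi_{a_i})\le\mathbb Eg_i(\xi_{a_i})+\epsilon$. Choose a unit vector $h$ with $a_i^Th\ne0$ for all $i$.

Away from its jumps, $\hat g_i(s)$ is a constant plus finitely many terms $\alpha\,\mathbf 1\{\pm(s-\gamma)>0\}$ with $\alpha>0$. With each term associate the function

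$$\tfrac12\left(\pm c\,(a_i^Tx-\gamma)\right)_+^2,\qquad c=\sqrt\alpha/|a_i^Th| .$$

Its second derivative in the direction $h$ is $\alpha\,\mathbf 1\{\pm(a_i^Tx-\gamma)>0\}$. Adding these functions and a suitable real multiple of $(h^Tx)^2$, we obtain a spline $F_0$ with rows in $\mathcal A$ such that

$$h^T\nabla^2F_0(x)h=\epsilon+\sum_i\hat g_i(a_i^Tx)\ge\epsilon$$

on every open region. There are finitely many regions. For large $K$, all Hessians of

$$F(x)=F_0(x)+K\left(\|x\|^2-(h^Tx)^2\right)$$

are therefore positive definite, and $F$ is convex.

It follows that $\theta\mapsto h^T\nabla F_p(\theta h)$ is nondecreasing. By Lemma 1, each term above contributes $\alpha\Pr\{\pm(\xi_{a_i}-\gamma)>0\}$ to its derivative at $\theta=0$. The term with $K$ contributes nothing. Hence $\epsilon+\sum_i\mathbb E\hat g_i(\xi_{a_i})\ge0$. Let $\epsilon\downarrow0$. □

We can now prove the main result. Its last step is the usual duality argument for measures with given marginals; compare Strassen [17].

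**Theorem 1** *A smoothing rule on $\mathcal A$ preserves convexity if and only if there is an integrable random vector $Y$ in $\mathbb R^n$ with $\mathbb EY=0$ such that*

$$p_a(s)=\mathbb E(s+a^TY)_+\qquad\text{for all }a\in\mathcal A,\ s\in\mathbb R .$$

*In that case*

$$\nabla F_p(x)=\mathbb E\,\nabla F(x+Y). \tag{5}$$

**Proof:** If such a $Y$ exists, then (5) holds term by term. Thus $\nabla F_p$ is monotone whenever $\nabla F$ is.

Conversely, let $V\subseteq C_b(\mathbb R^n)$ consist of the finite sums $f(x)=\sum_ig_i(a_i^Tx)$ with $a_i\in\mathcal A$ and $g_i$ bounded and continuous. By Lemma 2,
$$\Lambda f=\sum_i\mathbb Eg_i(\xi_{a_i})$$
is a well-defined positive linear functional on $V$, and $\Lambda1=1$. By the Hahn–Banach theorem it extends to $C_b(\mathbb R^n)$ with norm one, and the extension is positive. On compactly supported functions it is integration against a measure $P$ of mass at most one.

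Choose a basis $a_1,\dots,a_n$ in $\mathcal A$. Given $\epsilon>0$, take a compactly supported continuous $\chi:\mathbb R\to[0,1]$ with $\mathbb E\chi(\xi_{a_i})\ge1-\epsilon$ for all $i$. The function $\psi(x)=\prod_i\chi(a_i^Tx)$ has compact support, and

$$1-\psi(x)\le\sum_i\left(1-\chi(a_i^Tx)\right).$$

Hence $\int\psi\,dP=\Lambda\psi\ge1-n\epsilon$. Splitting $f=f\psi+f(1-\psi)$ gives $|\Lambda f-\int f\,dP|\le2n\epsilon\|f\|_\infty$ for every $f\in C_b(\mathbb R^n)$.

Thus $P$ is a probability measure representing $\Lambda$. If $Y$ has law $P$, then $a^TY$ has the law of $\xi_a$ for every $a\in\mathcal A$. Since $\mathcal A$ spans, $Y$ is integrable with mean zero. □

In practice one fixes a kernel and chooses only its width. Let $\xi$ be a nonconstant integrable random variable with mean zero. Call $\xi$ *admissible in dimension $n$* if there are widths $\sigma(a)>0$ for which $p_a(s)=\mathbb E(s+\sigma(a)\xi)_+$ preserves convexity on $\mathcal A=\mathbb R^n\setminus\{0\}$.

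**Corollary 1**

1. *The kernel $\xi$ is admissible in every dimension if and only if it has the law of $\Theta Z_1$, where $Z_1$ is standard normal and $\Theta\ge0$ is independent of $Z_1$.*
2. *The uniform kernel on $[-1,1]$ is admissible in dimension $n$ if and only if $n\le3$.*

**Proof:** By Theorem 1, admissibility means that, for some $Y$, each $a^TY$ has the law of $\sigma(a)\xi$. For a normal scale mixture, take $Y=\Theta Z$ with $Z$ standard normal in $\mathbb R^n$, and $\sigma(a)=\|a\|$.

For the converse we use a known argument; see [7]. The function $\sigma(a)=\mathbb E|a^TY|/\mathbb E|\xi|$ is a norm, and in particular $\xi$ is symmetric. If $\varphi$ is the characteristic function of $\xi$, then $\varphi(\sigma(a))$ is positive definite.

By Dvoretzky's theorem [8], for given $k$ and $\epsilon$, every normed space of sufficiently large dimension has a $k$-dimensional subspace that is Euclidean within a factor $1+\epsilon$. Passing to the limit, $\varphi(\|u\|)$ is positive definite on every $\mathbb R^k$. Schoenberg's theorem [16] states that such a function has the form $\varphi(r)=\mathbb Ee^{-\Theta^2r^2/2}$. This proves part 1.

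For the uniform kernel, $\sigma(a)^2=3\,\mathbb E(a^TY)^2$. After a linear change of variables, $\sigma(a)=\|a\|$. Then $\|Y\|\le1$ almost surely, so $n/3=\mathbb E\|Y\|^2\le1$. Conversely, for $n\le3$, take the first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^3$. □

The logistic distribution is a normal scale mixture [1]. Hence the approximation $\log(1+e^s)$ of [6], with widths proportional to $\|a\|$, preserves convexity in every dimension. Zang's approximation [19] comes from the uniform kernel, and no choice of widths $\sigma(a)$ makes it preserve convexity in dimension four.

## 3 Central Paths of Convex Quadratic Splines

The density behind $\phi_w$ is computed in [6]. It is a scaled Student density with two degrees of freedom, as noted in [2]. We need its multivariate version.

**Lemma 3** *Let $W\succeq0$. Let $Z$ be standard normal in $\mathbb R^n$, let $\eta$ be an independent exponential variable of mean one, and put $Y_W=\sqrt{2/\eta}\,W^{1/2}Z$. If $w=a^TWa>0$, then*

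$$\mathbb E(s+a^TY_W)_+=\phi_w(s).$$

**Proof:** The vector $Y_W$ is integrable because $\mathbb E\eta^{-1/2}<\infty$. The density of $a^TY_W$ is

$$\int_0^\infty\sqrt{\frac{\eta}{4\pi w}}\;e^{-\eta(1+s^2/(4w))}\,d\eta=\frac{2w}{(s^2+4w)^{3/2}}=\phi_w''(s). \tag{6}$$

The two sides of the claimed identity have the same second derivative, and both tend to zero at $-\infty$. □

Following [5], we call (1) *nondegenerate* at $x$ if the rows with $a_i^Tx+b_i=0$ are linearly independent.

**Theorem 2** *Let $w:\mathcal A\to(0,\infty)$, and use the weights $w_i=w(a_i)$ in (2). The following are equivalent.*

1. *There is a matrix $W\succeq0$ with $w(a)=a^TWa$ for all $a\in\mathcal A$.*
2. *For every strongly convex spline (1) with rows in $\mathcal A$ and every $\mu>0$, system (2) has exactly one solution.*
3. *For every such spline that is nondegenerate at all points, system (2) with $\mu=1$ has at most one solution.*

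**Proof:** The solutions of (2) correspond to the stationary points of $F_p$ for the rule $p_a=\phi_{\mu w(a)}$. Under statement 1, Lemma 3 gives $\nabla F_p(x)=\mathbb E\nabla F(x+Y_{\mu W})$. Hence $F_p$ is strongly convex, which proves statement 2. Statement 2 implies statement 3.

Assume statement 3, and put $p_a=\phi_{w(a)}$. We claim that this rule preserves convexity. Otherwise there are a convex $F$ and a point $x_0$ where $\nabla^2F_p(x_0)$ has a negative eigenvalue. This persists when we add a small positive multiple of $I$ to $Q$ and a small positive vector to $b$.

Increasing $b$ can only increase the Hessian
$$\nabla^2F(x)=Q+\sum_{a_i^Tx+b_i>0}a_ia_i^T,$$
so the perturbed spline is strongly convex. For a generic perturbation it is nondegenerate everywhere, because a dependent set of rows can vanish at a common point only when $b$ lies in a proper subspace.

Now choose $q$ so that $\nabla F_p(x_0)=0$. Since $\nabla F_p-\nabla F$ is bounded, $F_p$ has a global minimizer, and this cannot be $x_0$. So (2) has two solutions, a contradiction. The claim follows.

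By Theorem 1, there is a vector $Y$ such that every $a^TY$, $a\in\mathcal A$, has density (6) with $w=w(a)$. Since $\mathcal A$ spans, $\Pr\{\|Y\|>r\}=O(r^{-2})$ as $r\to\infty$. By (6),

$$\mathbb E\left[(a^TY)^2;\ |a^TY|\le\|a\|r\right]=4w(a)\log r+O(1).$$

Replacing the event by $\{\|Y\|\le r\}$ changes the left side by at most $\|a\|^2r^2\Pr\{\|Y\|>r\}=O(1)$. Thus the positive semidefinite matrices

$$W_r=\frac{\mathbb E\left[YY^T;\ \|Y\|\le r\right]}{4\log r}$$

satisfy $a^TW_ra\to w(a)$ on $\mathcal A$. They are bounded because $\mathcal A$ spans. Any cluster point satisfies statement 1. □

The weights $w(a)=\|a\|^2$ therefore always work. The weights $\|a\|_1^2$ fail on $\mathbb R^2$, and equal weights fail already on $\mathbb R$. For example, let

$$F(x)=-12x^2+qx+\tfrac12\left[(5x)_+^2+(1-4x)_+^2+(1-3x)_+^2\right].$$

Its second derivative takes the values $1,26,10,1$, and its breakpoints are distinct. With $w_i=1$ and $\mu=10^4$, the smoothed second derivative at $x=-40$ is about $-0.49$. If $q$ makes this point stationary, then (2) has at least three solutions.

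With the right weights, the central equations also detect convexity.

**Theorem 3** *Let the spline (1) have a nonempty bounded set of minimizers, and let $w_i=a_i^TWa_i$ with $W\succ0$. Then $F$ is convex if and only if the Jacobian of (2) is nonsingular at every solution, for every $\mu>0$ and every vector in place of $q$.*

*If $F$ is convex, then for the given $q$ system (2) has exactly one solution for each $\mu>0$. This solution is analytic in $\mu$ and converges to a solution of the LCP as $\mu\downarrow0$.*

**Proof:** Write $F_\mu$ for the smoothed function. Since $\phi_{\mu w_i}'(a_i^Tx+b_i)=z_i/(z_i+t_i)$, the matrix (3) is $\nabla^2F_\mu(x)$. Every $x$ occurs in a solution of (2) for some $q$. The stated condition therefore says that $\nabla^2F_\mu(x)$ is nonsingular for all $x$ and $\mu$.

Take a closed ball containing the minimizers of $F$ in its interior. As $0\le\phi_w(s)-s_+\le\sqrt w$, we have $F_\mu\to F$ uniformly on this ball. For small $\mu$, the function $F_\mu$ thus has a local minimizer inside it.

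Suppose the Hessians are nonsingular. They are positive definite at this local minimizer, and hence on the whole connected set of pairs $(x,\mu)$. So every $F_\mu$ is convex, and so is the limit $F$.

Conversely, suppose $F$ is convex. The vector $Y_{\mu W}$ has a positive density. By (5), $\nabla^2F_\mu(x)$ is a combination, with positive coefficients, of the Hessians of all regions of $F$. A null vector $v$ would be annihilated by all these Hessians. Then $v^T\nabla F$ would be constant, and hence zero, so the set of minimizers would contain a line. Therefore $\nabla^2F_\mu(x)\succ0$.

A convex function with a nonempty bounded set of minimizers grows at least linearly, while $F_\mu(x)-F(x)=o(\|x\|)$. So $F_\mu$ has a minimizer, which is its only stationary point. Analyticity follows from the implicit function theorem. For small $\mu$ the minimizer lies in the ball above. The solution of (2) is then a bounded semialgebraic curve, so it has a limit, and the limit solves the LCP. □

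The non-monotone example (15) of [5] is strongly convex, with rows $\sqrt2(1,0)$, $\sqrt2(0,1)$ and $-\sqrt2(1,1)$. The matrix $W=\frac14\begin{bmatrix}2&-1\\-1&2\end{bmatrix}$ gives all three rows weight one. Theorem 3 thus applies to its ordinary central path.

## 4 Path Following without Monotonicity

We now obtain an iteration bound. For this we use the Gaussian rule of Theorem 1 in place of $\phi_w$, and let its covariance vary.

Let $F$ in (1) be convex, with a minimizer $x^*$ satisfying $\|x^*\|\le R$. Let $L\ge\|Q+A^TA\|$, so that $0\preceq\nabla^2F\preceq LI$, and let $0<\epsilon\le LR^2$. Put

$$\lambda=\log(9nLR^2/\epsilon).$$

Replacing $F(x)$ by $F(Rx)/(LR^2)$ and $\epsilon$ by $\epsilon/(LR^2)$, we assume $L=R=1$.

The variable is $u=(x,S)$, where $S$ is lower triangular with positive diagonal. With $Z$ standard normal in $\mathbb R^n$, define

$$G(u)=\mathbb EF(x+SZ),\qquad\beta(u)=\tfrac12\left(\|x\|^2+\|S\|_F^2\right)-\log\det S,\qquad\Phi_\tau=\tau G+\beta .$$

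These functions are smooth and convex, and no sampling is needed to evaluate them. If $N$ is the normal distribution function, $s_i=a_i^Tx+b_i$ and $\sigma_i=\|S^Ta_i\|$, then

$$G(u)=\tfrac12x^TQx+q^Tx+\tfrac12\operatorname{tr}(S^TQS)+\tfrac12\sum_i\left[(s_i^2+\sigma_i^2)N(s_i/\sigma_i)+s_i\sigma_iN'(s_i/\sigma_i)\right].$$

The function $\Phi_\tau$ is the objective of Gaussian variational inference. Its convexity is shown in [3], and first-order methods for it are studied in [15]. We use the short-step scheme of [14]. The estimates it needs extend to a varying covariance the idea, used in [9], that Gaussian convolutions of convex functions have stable Hessians.

Fix $0<\tau\le8n/\epsilon$. Write $\Phi=\Phi_\tau$ and $f=\tau F+\frac12\|\cdot\|^2$. Then $I\preceq\nabla^2f\preceq e^\lambda I$ and $\Phi(u)=\mathbb Ef(x+SZ)-\log\det S$. At a point $u$, put

$$H(y)=S^T\nabla^2f(x+Sy)S,\qquad\bar H=\mathbb EH(Z).$$

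For a vector $h$ and a square matrix $D$, let

$$\omega_{h,D}=(h+DZ)^TH(Z)(h+DZ),\qquad B(h,D)=\mathbb E\,\omega_{h,D}.$$

The function $\sqrt B$ is a seminorm. We write directions as $d=(Sh,SD)$ with $D$ lower triangular. Differentiation and Gaussian integration by parts give

$$\|d\|_u^2:=\nabla^2\Phi(u)[d,d]=B(h,D)+\operatorname{tr}D^2,\qquad\nabla\Phi(u)[(0,SD)]=\operatorname{tr}\left((\bar H-I)D\right). \tag{7}$$

Below, $D_s$ is the symmetric part of $D$, $\|\cdot\|_*$ is the nuclear norm, and $C$ denotes absolute constants.

**Lemma 4** *Let $h,k$ be vectors, let $D,E$ be arbitrary square matrices, and put $X=k^TZ+Z^TEZ-\operatorname{tr}E$. Then*

$$\mathbb E\left[\omega_{h,D}|X|\right]\le C\lambda\left(\|k\|+\|E\|_F\right)B(h,D), \tag{8}$$

$$B(h,D)=B(h,D_s)+\operatorname{tr}\left(\bar H(DD^T-D_s^2)\right), \tag{9}$$

$$B(0,D)\le\|\bar H\|\left(\|D\|_F^2+C\lambda\|D_s\|_*\|D_s\|_F\right). \tag{10}$$

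**Proof:** Write $\omega=\omega_{h,D}$ and $\omega_0=\|S(h+DZ)\|^2$, so that $\omega_0\le\omega\le e^\lambda\omega_0$. Since $\omega_0$ is a sum of squares of normal variables, $\|\omega_0\|_{L^2}\le\sqrt3\,\mathbb E\omega_0$. If $\lambda'$ is the exponent conjugate to $\lambda>2$, interpolation gives

$$\|\omega\|_{L^{\lambda'}}\le(\sqrt3e^\lambda)^{2/\lambda}\,\mathbb E\omega\le C\,\mathbb E\omega .$$

Gaussian hypercontractivity [10, Chapter 5] states that $\|X\|_{L^r}\le(r-1)\|X\|_{L^2}$ for $r\ge2$ and any polynomial $X$ of degree at most two in $Z$. Here $\|X\|_{L^2}\le\|k\|+\sqrt2\|E\|_F$. Hölder's inequality now gives (8).

Let $\Gamma(y,V)=\mathbb Ef(x+S(y+V^{1/2}Z))$. This function is smooth for $V\succ0$ and satisfies the heat equation $\nabla_V\Gamma=\frac12\mathbb EH(y+V^{1/2}Z)$. The number $B(h,D)$ is the second derivative at $\theta=0$ of

$$\mathbb Ef\left(x+S(\theta h+(I+\theta D)Z)\right)=\Gamma\left(\theta h,\ I+2\theta D_s+\theta^2DD^T\right).$$

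Consequently

$$B(h,D)=\nabla^2\Gamma(0,I)\left[(h,2D_s),(h,2D_s)\right]+\operatorname{tr}(\bar HDD^T),$$

which proves (9). For $h=0$, the heat equation and differentiation of the normal density show that the first term equals

$$\mathbb E\left[\operatorname{tr}(D_sH(Z))\,(Z^TD_sZ-\operatorname{tr}D_s)\right].$$

Expand the first factor along orthonormal eigenvectors $v_j$ of $D_s$, and apply (8) to each $\omega_{v_j,0}$. This gives (10). □

**Lemma 5** *Let $M=C_1n^{1/4}\lambda^{3/2}$, where $C_1\ge1$ is a sufficiently large absolute constant. If $\|\bar H-I\|\le\frac14$ at $u$, then for all directions $d,d'$,*

$$|\nabla^3\Phi(u)[d,d,d']|\le M\|d\|_u^2\|d'\|_u,\qquad\|\partial_{d'}\bar H\|\le M\|d'\|_u .$$

**Proof:** For triangular $D$ we have $\operatorname{tr}D^2\ge0$ and $2\|D_s\|_F^2=\|D\|_F^2+\operatorname{tr}D^2$. By (7) and (9),

$$\|d\|_u^2\ge\tfrac34\|D\|_F^2-\tfrac54\|D_s\|_F^2+\operatorname{tr}D^2\ge\tfrac18\|D\|_F^2 .$$

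Moreover,
$$\tfrac{\sqrt3}2\|h\|\le\sqrt{B(h,0)}\le\sqrt{B(h,D)}+\sqrt{B(0,D)}.$$
Using (10) and $\|D_s\|_*\le\sqrt n\|D\|_F$, we obtain

$$\|h\|+\|D\|_F\le Cn^{1/4}\lambda^{1/2}\|d\|_u. \tag{11}$$

Let $d'=(Sk,SE)$, and let $X$ be as in Lemma 4. We have

$$\|d\|_{u+\theta d'}^2=\mathbb E\left[(h+DZ)^TH(\theta k+(I+\theta E)Z)(h+DZ)\right]+\sum_i\frac{D_{ii}^2}{(1+\theta E_{ii})^2}.$$

Take the argument of $H$ as the integration variable and differentiate at $\theta=0$. This gives

$$\nabla^3\Phi[d,d,d']=\mathbb E[\omega_{h,D}X]-2\,\mathbb E\left[(h+DZ)^TH(Z)D(k+EZ)\right]-2\sum_iD_{ii}^2E_{ii}.$$

The middle term is at most $2\|d\|_u\sqrt{B(Dk,DE)}$ in absolute value. By (10) and $\|DE\|_*\le\|D\|_F\|E\|_F$,

$$\sqrt{B(Dk,DE)}\le C\lambda^{1/2}\|D\|_F\left(\|k\|+\|E\|_F\right).$$

Together with (8), this bounds all three terms by $C\lambda(\|k\|+\|E\|_F)\|d\|_u^2$.

In the same way,
$$\partial_{d'}\bar H=E^T\bar H+\bar HE+\mathbb E[H(Z)X],$$
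and by (8) this has norm at most $C\lambda(\|k\|+\|E\|_F)$. Applying (11) to $d'$ proves both claims. □

Let $\Delta_\tau(u)$ be the Newton decrement, that is, the norm of $\nabla\Phi_\tau(u)$ dual to $\|\cdot\|_u$.

**Lemma 6** *If $C_1$ is sufficiently large and $\Delta_\tau(u)\le1/(100M)$, then $\Phi(u)\le\min\Phi+1$. The full Newton step gives a point $u^+$ in the domain with $\Delta_\tau(u^+)\le\Delta_\tau(u)/2$.*

**Proof:** Write $\Delta=\Delta_\tau(u)$ and $\rho=\|\bar H-I\|$. Choose a unit vector $v$ with $|v^T(\bar H-I)v|=\rho$. Let $D$ be the lower triangular matrix with $D_s=vv^T$, so that $\|D\|_F^2\le2$. By (7) and (10),

$$\rho\le\Delta\,\|(0,SD)\|_u\le C\Delta\sqrt{\lambda(1+\rho)}\le\tfrac1{10}\sqrt{1+\rho}.$$

Hence $\rho\le\frac18$.

Put $r=1/(20M)$, and let $\|d'\|_u\le r$. The segment $u+\theta d'$, $0\le\theta\le1$, lies in the domain because $|E_{ii}|\le r<1$. As long as $\|\bar H-I\|\le\frac14$ along it, Lemma 5 shows that $\ell(\theta)=\|d'\|_{u+\theta d'}$ satisfies $|\ell'|\le M\ell^2/2$. Thus $\ell\le2r$, and $\bar H$ changes by at most $2Mr=\frac1{10}$. Since $\frac18+\frac1{10}<\frac14$, the condition persists on the whole segment.

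By Lemma 5 again, $\log\|d\|^2_{u+\theta d'}$ changes by at most $\frac1{10}$ for every $d\ne0$. Therefore

$$\tfrac89\nabla^2\Phi(u)\preceq\nabla^2\Phi(u+d')\preceq\tfrac{10}9\nabla^2\Phi(u)\qquad\text{whenever }\|d'\|_u\le r .$$

The Newton step has norm $\Delta\le r/5$. Integrating the Hessian along it gives
$$\Delta_\tau(u^+)\le\tfrac19\sqrt{9/8}\,\Delta\le\Delta/2.$$

For $\|d'\|_u=r$ we have $\Phi(u+d')\ge\Phi(u)-\Delta r+\frac49r^2>\Phi(u)$. By convexity, the minimum of $\Phi$ is attained within this ball, and $\Phi(u)-\min\Phi\le\Delta r\le1$. □

Put $\nu=1/(200M)$ and $\delta=\nu/(4\sqrt n)$. The method starts from $u_0=(0,I)$ and $\tau_0=\nu/(3\sqrt n)$, and repeats

$$\tau_{k+1}=(1+\delta)\tau_k,\qquad u_{k+1}=u_k-\nabla^2\Phi_{\tau_{k+1}}(u_k)^{-1}\nabla\Phi_{\tau_{k+1}}(u_k)$$

until $\tau_k\ge4n/\epsilon$.

**Theorem 4** *Let $F$ in (1) be convex, with a minimizer of norm at most $R$. Let $L\ge\|Q+A^TA\|$ and $0<\epsilon\le LR^2$. In exact arithmetic, with exact evaluation of $N$ and $N'$, the method finds $x$ with $F(x)-\min F\le\epsilon$ after*

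$$O\!\left(n^{3/4}\log^{5/2}(9nLR^2/\epsilon)\right)$$

*Newton steps. Each step solves one linear system of order $n(n+3)/2$.*

**Proof:** We show by induction that $\Delta_{\tau_k}(u_k)\le\nu$. At the start, $\nabla\beta(u_0)=0$, the Hessian of $\Phi_{\tau_0}$ dominates the identity, and

$$\|\nabla G(u_0)\|\le\|\mathbb E\nabla F(Z)\|+\|\mathbb E\nabla^2F(Z)\|_F\le3\sqrt n .$$

So the claim holds for $k=0$.

Suppose it holds at $(\tau,u)$, and let $u'=((x+x^*)/2,\,S/2)$. Convexity gives $G(u')\le\frac12(G(u)+F(x^*))$, and Lemma 6 gives $\Phi_\tau(u)\le\Phi_\tau(u')+1$. Combining them,

$$\frac\tau2\left(G(u)-F(x^*)\right)+\frac14\left(\|x\|^2+\|S\|_F^2\right)\le\frac54+n\log2\le2n. \tag{12}$$

Thus $\|x\|^2+\|S\|_F^2\le8n$. By the Cauchy–Schwarz inequality, $|\nabla\beta(u)[d]|^2\le9n\,\nabla^2\beta(u)[d,d]$.

Now $\nabla\Phi_{(1+\delta)\tau}=(1+\delta)\nabla\Phi_\tau-\delta\nabla\beta$, and the Hessian increases with $\tau$. Hence

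$$\Delta_{(1+\delta)\tau}(u)\le(1+\delta)\nu+3\sqrt n\,\delta\le2\nu .$$

Lemma 6 completes the induction, since all parameters $\tau_k$ used are at most $8n/\epsilon$.

At termination, Jensen's inequality and (12) give $F(x)-F(x^*)\le4n/\tau\le\epsilon$. The number of steps is $O(\delta^{-1}\log(4n/(\epsilon\tau_0)))=O(n^{3/4}\lambda^{5/2})$. □

The method is deterministic and needs neither monotonicity nor nondegeneracy. Its iteration bound does not depend on $m$ except through $L$. Cutting-plane methods [18] also apply to these splines, with a number of iterations nearly linear in $n$. Their iterations are cheaper, and we claim no improvement in total arithmetic work.

## 5 Concluding Remarks

A smoothing rule that keeps all convex splines (1) convex must be a convolution of the whole spline. The central equations have this form exactly when the weights are the values of a positive semidefinite quadratic form on the rows. With a positive definite form, every convex spline (1) with a nonempty bounded set of minimizers has a unique analytic central path, even when its LCP lacks the $P_0$ property. For splines with such a set of minimizers, Theorem 3 supplies the exact LCP counterpart of convexity, which by [5] cannot be monotonicity.

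Two questions remain. Theorem 4 follows a Gaussian path, and we have no polynomial bound for following the algebraic path (2). We also do not know whether a variant of the Newton method of Section 4 attains the exponent $1/2$ familiar from monotone problems.
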